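# Cooperative Reinforcement Learning with Few Exchanges: Asynchronicity, Variance, and Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents who learn a common linear Markov decision process of dimension $d$ and horizon $H$. They are activated in an arbitrary order over $K$ episodes, and only the active agent may contact the server. The best published guarantee that we know of is regret $\tilde O(d^{3/2}H^2\sqrt K)$ with $\tilde O(dHM^2)$ exchanges, against a lower bound of $\Omega(dM)$ exchanges. We close the gap in $M$ and attain the minimax regret at the same time. Our protocol has regret $\tilde O(d\sqrt{H^3K})$, up to an additive term linear in $M$, and uses $\tilde O(dHM)$ exchanges in expectation. This holds even when activations and initial states are chosen adaptively from past trajectories. The analysis reorders the episodes along their dependency graph, and the bias caused by adaptive activation is removed by a small number of private random audits. Finally, we show that randomization is necessary: for fixed $d$ and $H$, deterministic protocols need $\tilde\Theta(M^2)$ exchanges.

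## 1. Introduction

When several agents face the same unknown environment, pooling their experience can reduce their total regret by a factor of $\sqrt M$. Pooling requires communication, however, and the agents need not be available at the same time. Their availability may even depend on what they have observed, as when a user leaves a service after a few bad outcomes.

Min et al. (2023) formalized asynchronous cooperation for linear Markov decision processes (MDPs). They obtained regret $\tilde O(d^{3/2}H^2\sqrt K)$ with $\tilde O(dHM^2)$ exchanges, and showed that $\Omega(dM)$ exchanges are needed to benefit from cooperation. This leaves two questions. The first is whether communication must grow linearly or quadratically with $M$. The second, which they list as future work, is whether variance-aware methods extend to this model. For a single agent, such methods attain the minimax rate $d\sqrt{H^3K}$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023).

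**Contributions and their relation to earlier work.** We answer both questions. Up to logarithmic factors, the guarantees compare as follows.

| Protocol | Leading term of the regret | Exchanges |
|---|---|---|
| Min et al. (2023), deterministic | $d^{3/2}H^2\sqrt K$ | $dHM^2$ |
| Theorem 1, deterministic | $d\sqrt{H^3K}$ | $dHM+HM^2$ |
| Theorem 1, randomized | $d\sqrt{H^3K}$ | $dHM$ |

Our starting point is an idea of Hsieh et al. (2022) from online optimization with delays. A quantity that should be monotone in time need only be monotone along some *faithful permutation*, that is, a topological order of the graph recording which feedback enters which decision. They apply this to learning rates. In Section 3 we apply it to design matrices and to confidence intervals for the value function.

Reordering does not by itself give concentration, because the order depends on the noise. In Section 4 we therefore let randomly selected agents report their unfinished work at several resolutions. Section 5 combines the two ingredients. Section 6 shows that every deterministic protocol pays the quadratic price in $M$.

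## 2. A Framework for Asynchronous Reinforcement Learning

### 2.1 Problem Setup

Consider an episodic MDP with finitely many actions and a known feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$. For bounded $f$, let $P_hf(s,a)$ and $\mathrm{Var}_hf(s,a)$ be the mean and variance of $f$ at the next state. The MDP is *linear* (Jin et al., 2020):
$$r_h=\langle\phi,\theta_h\rangle\in[0,1],\qquad P_hf=\langle\phi,\mu_h(f)\rangle,\qquad \|\theta_h\|\le\sqrt d,\qquad\|\mu_h(f)\|\le\sqrt d\,\|f\|_\infty .$$
Both $\theta_h$ and $\mu_h$ are unknown.

In episode $k=1,\dots,K$, where $K\ge2$, the environment selects an agent and an initial state $s_{k,1}$. The agent runs a policy $\pi_k$ and observes its trajectory. It may then make one *exchange*, which consists of a message to the server and an optional reply. As in Min et al. (2023), messages may contain trajectories. Agents know $d,H,M,K$, but have no access to the counter $k$. The regret is
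$$\mathrm{Reg}_K=\sum_{k=1}^K\big(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).$$
The notation $\tilde O$ hides polylogarithmic factors in $d,H,M,K$.

**The activation model.** The environment knows the MDP and the protocol. Its choices may be any randomized function of all earlier activations, policies and trajectories. It does not observe the agents' private coins or their traffic with the server. For a deterministic protocol this is no restriction, since the traffic can be simulated.

### 2.2 Main Challenges: Non-Monotonicity and Selection Bias

Minimax-optimal single-agent methods use value estimates that tighten over time. Here, the agent of episode $k+1$ may hold a much older model than the agent of episode $k$.

> **Challenge I.** Compute variance weights locally, although the models in use are not monotone in time.

Moreover, the environment can stop activating an agent whose unreported data deviate in a chosen direction. If each agent withholds a $1/M$ share of the information, its withheld noise has standardized size about $M^{-1/2}$. When aligned, these terms add up to $\sqrt M$, which cancels the benefit of cooperation.

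> **Challenge II.** Remove this bias without making every agent report more often.

## 3. Batched Value Iteration and Faithful Permutations

In Sections 3–5 we divide rewards by $H$, so that all values lie in $[0,1]$. The factor is restored in Theorem 1. We write $\mathrm{clip}$ for projection onto $[0,1]$, and set
$$D=\lceil d\log_2(1+KH)\rceil\ge2 .$$
Two parameters $\beta\ge1$ and $\kappa\ge2$ are fixed in Section 5.

### 3.1 The Protocol

The server publishes *versions* $n=0,1,\dots$ of its model. For each stage $h$, a version has a matrix $\Lambda_h^n\succeq I$, a weight function $\sigma_h^n$, and coefficients $\omega^n_{k,h}\ge0$ on past episodes. Version $0$, which all agents hold initially, has $\Lambda^0_h=I$ and $\omega^0=0$.

If episode $k$ is played with version $n(k)$, its weight, weighted feature and *leverage* at stage $h$ are
$$\sigma_{k,h}=\sigma_h^{n(k)}(s_{k,h},a_{k,h}),\qquad \psi_{k,h}=\frac{\phi(s_{k,h},a_{k,h})}{\sigma_{k,h}},\qquad u_{k,h}=\|\psi_{k,h}\|^2_{(\Lambda_h^{n(k)})^{-1}} .$$

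**Computing a version.** Omitting the superscript $n$, let $A_h=I+\sum_k\omega_{k,h}\psi_{k,h}\psi_{k,h}^\top$ and
$$\hat P_hf=\phi^\top A_h^{-1}\sum_k\omega_{k,h}\psi_{k,h}\frac{f(s_{k,h+1})}{\sigma_{k,h}},\qquad b_h=\beta\|\phi\|_{\Lambda_h^{-1}} .$$
Define $\hat r_h$ in the same way as $\hat P_hf$, with the observed reward in place of $f(s_{k,h+1})$. Starting from $\overline V_{H+1}=\underline V_{H+1}=0$, set
$$\begin{aligned}
\overline Q_h&=\min\{\overline Q_h^{\,n-1},\ \mathrm{clip}(\hat r_h+\hat P_h\overline V_{h+1}+2b_h)\},&\quad\overline V_h&=\max_a\overline Q_h,\\
\underline Q_h&=\max\{\underline Q_h^{\,n-1},\ \mathrm{clip}(\hat r_h+\hat P_h\underline V_{h+1}-2b_h)\},&\quad\underline V_h&=\max_a\underline Q_h,
\end{aligned}\tag{1}$$
where the previous functions are taken to be $1$ and $0$, respectively, when $n=0$. Finally,
$$\sigma_h^2=\frac1H+\Big[\hat P_h(\overline V_{h+1}^2)-\big(\mathrm{clip}\,\hat P_h\overline V_{h+1}\big)^2\Big]_++\kappa^2\big[\hat P_h(\overline V_{h+1}-\underline V_{h+1})\big]_++6\kappa^2Mb_h. \tag{2}$$
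These formulas follow the single-agent design of He et al. (2023). The coefficients $\omega$ and the factor $M$ in (2) are specific to our setting.

A *batch* is the set of episodes that an agent plays after one download and before the next.

> **Algorithm 1 (agent).** When activated:
> 1. Play greedily with respect to $\overline Q$ of the version held.
> 2. For each $h$, update $U_h$, the sum of $u_{k,h}$ over the current batch.
> 3. If $\max_hU_h\ge1/M$, *close* the batch: upload it with its weights, and download the latest version.
> 4. Otherwise, make an audit if the rule of Section 4.1 calls for one.

> **Algorithm 2 (server).** When a batch closes:
> 1. Update $\Sigma_h=I+\sum_{k\text{ in a closed batch}}\psi_{k,h}\psi_{k,h}^\top$ for each $h$.
> 2. *Refresh* every stage with $\det\Sigma_h>2\det\Lambda_h$. That is, set $\Lambda_h=\Sigma_h$, give coefficient $1$ to episodes in closed batches, and give episodes in open batches the coefficients (4) below. Other stages keep their matrices and coefficients, with coefficient $0$ on later episodes.
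> 3. If some stage was refreshed, compute a new version. Reply with the latest version.

The first and last terms of (2) give $\|\psi_{k,h}\|^2\le H$ and $u_{k,h}\le1/M$. Hence $\det(I+\sum_k\psi_{k,h}\psi_{k,h}^\top)\le2^D$, and each stage is refreshed at most $D$ times. After each server step,
$$\Lambda_h\preceq A_h,\qquad\Lambda_h\preceq\Sigma_h\preceq2\Lambda_h. \tag{3}$$
The last inequality holds because the eigenvalues of $\Lambda_h^{-1}\Sigma_h$ are at least $1$ and have product at most $2$.

### 3.2 Dependencies and the Ordering by Download

Draw an edge $k'\to k$ if episode $k'$ has a positive coefficient in some version $n\le n(k)$. Following Hsieh et al. (2022), call an ordering of the episodes *faithful* if all edges point forward.

Sort the batches by the time of the download that opens them, with the initial batches first, and keep the chronological order within each batch. This ordering is faithful: if $k'\to k$, then $k'$ was played before the download preceding $k$. Version numbers are non-decreasing along it. Thus the matrices $\Lambda_h$ grow and the intervals $[\underline V_h,\overline V_h]$ shrink along this ordering, although neither need happen in real time.

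**Proposition 1.** *On every run, $\sum_ku_{k,h}\le4D$ for each $h$. In particular, at most $4HDM$ batches are closed.*

**Proof.** Fix $h$ and number the batches in the above order. Let $\Lambda_{(c)}$ be the matrix used by batch $c$, and let $G_c$ be the sum of $\psi_{k,h}\psi_{k,h}^\top$ over all episodes that it will ever contain. Its total leverage is at most $2/M$. Therefore, for $c'\le c$,
$$G_{c'}\preceq\tfrac2M\Lambda_{(c')}\preceq\tfrac2M\Lambda_{(c)}.$$

Let $W_c=I+\sum_{c'\le c}G_{c'}$, and consider the moment at which $c$ opens. By (3), the identity and the batches already closed contribute at most $2\Lambda_{(c)}$ to $W_c$. The remaining batches $c'\le c$ belong to distinct agents, so they also contribute at most $2\Lambda_{(c)}$. Thus $W_c\preceq4\Lambda_{(c)}$. By concavity of $\log\det$,
$$\sum_ku_{k,h}=\sum_c\mathrm{tr}(\Lambda_{(c)}^{-1}G_c)\le4\sum_c\mathrm{tr}(W_c^{-1}G_c)\le4\sum_c\log\frac{\det W_c}{\det W_{c-1}}\le4D .$$
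Each closed batch has leverage at least $1/M$ at some stage, which gives the second claim. ∎

## 4. Correcting the Server's Sample by Private Audits

We now turn to Challenge II. The most recent part of an open batch is expensive to track, but it carries little noise. It therefore suffices to track it for a small random set of agents and to reweight their reports.

### 4.1 The Audit Rule and Its Cost

Let $J$ be the smallest non-negative integer with $2^J\ge M/D$. Then $2^J\le M$, and $2^J<2M/D$ whenever $J\ge1$. Put
$$\alpha_j=2^{-j}/M\quad(0\le j\le J),\qquad p_j=2^{-j}/D\quad(1\le j\le J).$$
Agent $i$ privately draws independent coins $\xi(i,h,j,m)\sim\mathrm{Bernoulli}(p_j)$ for $h\in[H]$, $j\in[J]$ and $m\in[D]$. The coins with indices $(h,m)$ are reserved for the $m$-th refresh of stage $h$. An agent regards such a coin as *live* if its version precedes that refresh. For this purpose, each version records the number of refreshes of each stage.

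An episode that does not close its batch is an *$(h,j)$-checkpoint* if it increases $\lfloor U_h/\alpha_j\rfloor$.

> **Audit rule.** If the episode is an $(h,j)$-checkpoint and some live coin $\xi(i,h,j,m)$ equals $1$, agent $i$ sends its open batch and its coins to the server. There is no reply, and the batch stays open.

Fix $h$ and consider the open batch of agent $i$. For $j\in[J]$, let $c_j$ be the position of its last $(h,j)$-checkpoint, or $0$ if there is none. Let $c_0=0$, and let $c_{J+1}$ be the current length of the batch. The grids are nested, so $c_0\le\dots\le c_{J+1}$.

The batch thus splits into *segments* $I_{i,j}=(c_{j-1},c_j]$ for $j=1,\dots,J+1$. The leverage of $I_{i,j}$ is less than $\alpha_{j-1}$, because $\lfloor U_h/\alpha_{j-1}\rfloor$ has not changed since position $c_{j-1}$.

At the $m$-th refresh of stage $h$, the server sets
$$\omega_{k,h}=\frac{\xi(i,h,j,m)}{p_j}\quad\text{for }k\in I_{i,j},\ j\le J,\qquad\qquad\omega_{k,h}=0\quad\text{for }k\in I_{i,J+1}. \tag{4}$$
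It has the data to do so. Indeed, if the coin equals $1$, the agent has reported at every $(h,j)$-checkpoint of its open batch, and $I_{i,j}$ changes only at such checkpoints. All coefficients are at most $2M$.

The *deterministic variant* of the protocol takes $p_j=1$ for all $j$.

By the *play* we mean the sequence of activations, versions used and trajectories.

**Lemma 2.** *Fix $(h,m)$. The play up to the episode that triggers the $m$-th refresh of stage $h$, or the entire play if there is no such refresh, is independent of the coins $\xi(\cdot,h,\cdot,m)$.*

**Proof.** Generate the transitions and the environment's choices from independent seeds. An audit changes neither an agent's version nor its batch, and the environment does not observe it. By (4), each version is a function of the earlier play and of the coins reserved for refreshes that have already occurred. By induction over episodes, the play in question is a function of the seeds and the other coins. ∎

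**Proposition 3.** *The randomized protocol makes at most $(4+5J)HDM$ exchanges in expectation. The deterministic variant makes at most $4HDM+8HM^2$.*

**Proof.** By Proposition 1, there are at most $4D/\alpha_j$ checkpoints of type $(h,j)$. Fix $(h,j,m)$. By Lemma 2, the coins $\xi(\cdot,h,j,m)$ cause at most $4Dp_j/\alpha_j=4M$ audits in expectation before their refresh.

After that refresh, each of these coins stays live for at most one batch, which has at most $2^j$ such checkpoints. This adds at most $Mp_j2^j\le M$ expected audits. Summing over $(h,j,m)$ and adding the closed batches proves the first claim.

In the deterministic variant there are no audits if $J=0$. Otherwise every audit occurs at an $(h,J)$-checkpoint for some $h$, and there are at most $4HDM2^J\le8HM^2$ of those. ∎

### 4.2 Concentration of Audited Sums

We use a variant of an inequality of Pinelis (1994), proved in Appendix A.

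**Lemma 4.** *Let $Y_0=0$ and $Y_k=T_kY_{k-1}+\Delta_k$ in a Euclidean space, where $T_k$ is a predictable linear contraction and $(\Delta_k)$ is a martingale difference sequence. Suppose that $\|\Delta_k\|\le c$ and that the conditional second moments of $\|\Delta_k\|$ sum to at most $v$. Then, with probability at least $1-2e^{-\ell}$,*
$$\max_k\|Y_k\|\le3\sqrt{v\ell}+c\ell .$$

Define
$$R(\ell)=40\,\ell^{3/2}\sqrt{(J+1)D},\qquad N_0=2\big(1+K(J+1)+D\big).$$
Fix a stage $h$ and omit it from the notation. Let $\mathcal F_k$ be generated by all coins and by the play up to the action $a_{k,h}$.

**Proposition 5.** *Let $\ell\ge1$. Let $e_k$ be real variables, each determined by the play up to $s_{k,h+1}$, such that*
$$\mathbb E[e_k\mid\mathcal F_k]=0,\qquad\mathbb E[e_k^2\mid\mathcal F_k]\le1,\qquad|e_k|\sqrt{u_k}\le\frac1{M\sqrt\ell}.$$
*With probability at least $1-N_0e^{-\ell}$, every version satisfies $\big\|\sum_k\omega_k\psi_ke_k\big\|_{\Lambda^{-1}}\le R(\ell)$.*

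**Proof.** It suffices to consider the moments at which the stage is refreshed. Let $S$ be the sum of $\psi_ke_k$ over all episodes played so far, and let $S_{i,j}$ be its sum over $I_{i,j}$. By (4),
$$\sum_k\omega_k\psi_ke_k=\underbrace{S}_{(a)}-\underbrace{\sum_iS_{i,J+1}}_{(b)}+\underbrace{\sum_i\sum_{j\le J}\Big(\frac{\xi(i,h,j,m)}{p_j}-1\Big)S_{i,j}}_{(c)} .$$

*Term (a).* Let $Z_k=I+\sum_{k'\le k}\psi_{k'}\psi_{k'}^\top$ and $Y_k=Z_k^{-1/2}\sum_{k'\le k}\psi_{k'}e_{k'}$. This process has the form of Lemma 4, with $T_k=Z_k^{-1/2}Z_{k-1}^{1/2}$ and $\Delta_k=Z_k^{-1/2}\psi_ke_k$.

Since $Z_k\succeq\Lambda^{n(k)}$, we have $\|\Delta_k\|\le|e_k|\sqrt{u_k}$. Proposition 1 allows $v=4D$, so $\max_k\|Y_k\|\le7\sqrt{D\ell}$. At a refresh, each open batch has Gram matrix at most $\Lambda/M$, so $Z_k\preceq2\Lambda$. Hence $\|S\|_{\Lambda^{-1}}\le10\sqrt{D\ell}$.

*Term (b).* Fix $k_0\in[K]$ and $0\le j\le J$. Sum $(\Lambda^{n(k_0)})^{-1/2}\psi_ke_k$ over the episodes $k\ge k_0$ in the batch of $k_0$, for as long as their total leverage is at most $\alpha_j$. Whether $k$ is included is $\mathcal F_k$-measurable. Since $\alpha_j\ge M^{-2}$, Lemma 4 bounds all partial sums by
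$$3\sqrt{\alpha_j\ell}+\sqrt\ell/M\le4\sqrt{\alpha_j\ell}.$$
Take a union bound over $(k_0,j)$, and recall that $\Lambda\succeq\Lambda^{n(k_0)}$ at any later refresh. We obtain, at every refresh,
$$\|S_{i,j}\|_{\Lambda^{-1}}\le4\sqrt{\alpha_{j-1}\ell}\qquad\text{for all }i\text{ and all }1\le j\le J+1. \tag{5}$$
Thus term (b) has norm at most $4M\sqrt{\alpha_J\ell}\le4\sqrt{D\ell}$.

*Term (c).* This term vanishes if $J=0$, and in the deterministic variant. Otherwise, fix $m$ and condition on the play up to the $m$-th refresh. This determines $\Lambda$ and the $S_{i,j}$, while the coins keep their product law by Lemma 2.

If (5) holds at this refresh, the summands are independent and centered, with norms at most
$$\frac{4\sqrt{2\alpha_j\ell}}{p_j}=4D\sqrt{2^{j+1}\ell/M}\le8\sqrt{D\ell}.$$
Their second moments sum to at most $M\sum_j32\alpha_j\ell/p_j=32JD\ell$. Lemma 4 bounds term (c) by $17\ell\sqrt{JD}+8\ell^{3/2}\sqrt D$.

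The three bounds add up to at most $R(\ell)$. We have applied Lemma 4 at most $1+K(J+1)+D$ times. ∎

## 5. Minimax Regret with Linear Communication

### 5.1 Tuning and Confidence Intervals

Set
$$\ell_0=\log(4HKN_0),\qquad\beta=3R(\ell_0)=\tilde O(\sqrt d),\qquad\varepsilon=\frac1{4KHM}.$$
Appendix B constructs a fixed finite set $\mathcal N$, with $\log|\mathcal N|=\tilde O(d^3H)$, that approximates every possible $\overline V_h^n$ and $\underline V_h^n$ uniformly within $\varepsilon$. Put
$$\ell_1=\ell_0+\log|\mathcal N|,\qquad\kappa=\ell_1^{3/2}.$$
The protocol uses only the size of $\mathcal N$, and any upper bound of the same order will do.

Let $\chi$ range over the two maps $x\mapsto x$ and $x\mapsto x^2/2$. Both are $1$-Lipschitz on $[0,1]$. Call a version *accurate* if, for all $h$, both maps $\chi$, and $f\in\{\overline V_{h+1},\underline V_{h+1}\}$,
$$|\hat r_h-r_h|\le b_h,\qquad|(\hat P_h-P_h)\chi(f)|\le b_h,\qquad\underline Q_h\le Q_h^*\le\overline Q_h. \tag{6}$$

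**Lemma 6.** *For an accurate version, let $g_h=P_h(\overline V_{h+1}-\underline V_{h+1})$. Then*
$$\max\{\mathrm{Var}_hV_{h+1}^*,\ \kappa^2g_h\}\le\sigma_h^2\le\frac1H+\mathrm{Var}_hV^*_{h+1}+2\kappa^2g_h+10\kappa^2Mb_h .$$

**Proof.** By (6), the first bracket in (2) is within $4b_h$ of $\mathrm{Var}_h\overline V_{h+1}$, and the second is within $2b_h$ of $g_h$. In particular, $\sigma_h^2\ge\mathrm{Var}_h\overline V_{h+1}+\kappa^2g_h$.

Both $P_h(\overline V_{h+1}^2-(V^*_{h+1})^2)$ and $(P_h\overline V_{h+1})^2-(P_hV_{h+1}^*)^2$ lie in $[0,2g_h]$. Hence $|\mathrm{Var}_h\overline V_{h+1}-\mathrm{Var}_hV_{h+1}^*|\le2g_h$. Both claims follow, since $\kappa\ge2$. ∎

**Proposition 7.** *With probability at least $1-1/K$, all versions are accurate.*

**Proof.** Fix $h$, and write
$$e_k(f)=\frac{f(s_{k,h+1})-P_hf(s_{k,h},a_{k,h})}{\sigma_{k,h}}.$$
For $\|f\|_\infty\le1$, linearity of the MDP and (3) give
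$$|(\hat P_h-P_h)f|=\Big|\phi^\top A_h^{-1}\Big(\sum_k\omega_k\psi_ke_k(f)-\mu_h(f)\Big)\Big|\le\|\phi\|_{\Lambda_h^{-1}}\Big(\Big\|\sum_k\omega_k\psi_ke_k(f)\Big\|_{\Lambda_h^{-1}}+\sqrt d\Big). \tag{7}$$
The same computation gives $|\hat r_h-r_h|\le\sqrt d\,\|\phi\|_{\Lambda_h^{-1}}\le b_h$.

*The good event.* Let $\iota_k$ be the indicator that version $n(k)$ is accurate. When $\iota_k=1$ and $f'\in\mathcal N$, let $f'_k$ be the pointwise projection of $f'$ onto $[\underline V_{h+1}^{n(k)},\overline V_{h+1}^{n(k)}]$. Both $\iota_k$ and $f_k'$ are determined at the start of episode $k$. Consider the martingale difference sequences
$$\iota_k\,e_k\big(\chi(V_{h+1}^*)\big)\qquad\text{and}\qquad\kappa\,\iota_k\,e_k\big(\chi(f_k')-\chi(V^*_{h+1})\big).$$

Their conditional variances are at most $1$ by Lemma 6. For the first, this uses that a $1$-Lipschitz map does not increase variance. For the second, it uses
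$$|\chi(f_k')-\chi(V_{h+1}^*)|^2\le\overline V^{n(k)}_{h+1}-\underline V^{n(k)}_{h+1}.$$
By the last term of (2), their absolute values multiplied by $\sqrt{u_k}$ are at most $2\kappa/(6\kappa^2M\beta)\le1/(M\sqrt{\ell_1})$.

Apply Proposition 5 to the first sequence with $\ell_0$ and to the second with $\ell_1$, for all $h$, $\chi$ and $f'$. The total failure probability is at most $4HN_0e^{-\ell_0}=1/K$. Assume from now on that no failure occurs.

*The induction.* We proceed forward in $n$ and backward in $h$. Suppose that all versions before $n$ are accurate, and that $\underline V^n_{h+1}\le V^*_{h+1}\le\overline V^n_{h+1}$. Let $f$ be either of these two bounds, and choose $f'\in\mathcal N$ within $\varepsilon$ of it.

Every episode $k$ with $\omega^n_{k,h}>0$ has $n(k)<n$, so $\iota_k=1$. Since the intervals shrink along dependencies, $f$ lies in the interval of version $n(k)$. Hence $\|f_k'-f\|_\infty\le\varepsilon$. For each such $k$, write
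$$\chi(f)=\chi(V_{h+1}^*)+\big(\chi(f_k')-\chi(V_{h+1}^*)\big)+\big(\chi(f)-\chi(f_k')\big).$$
The last part contributes at most $2M\cdot H\cdot2\varepsilon=1/K$ per episode to the norm in (7). Consequently,
$$\Big\|\sum_k\omega_k\psi_ke_k(\chi(f))\Big\|_{\Lambda_h^{-1}}+\sqrt d\le R(\ell_0)+\frac{R(\ell_1)}\kappa+1+\sqrt d\le\beta .$$
This proves the second inequality in (6). It follows that
$$\hat r_h+\hat P_h\underline V_{h+1}-2b_h\le Q_h^*\le\hat r_h+\hat P_h\overline V_{h+1}+2b_h .$$
The operations in (1) preserve these bounds, which completes the induction. ∎

### 5.2 The Regret Bound

We can now state our main result, in the original scale of the rewards.

**Theorem 1.** *For every linear MDP and every environment as in Section 2.1, both variants of the protocol satisfy*
$$\mathbb E\,\mathrm{Reg}_K=\tilde O\Big(d\sqrt{H^3K}+d^{11}H^5(H+M)\Big).$$
*The randomized protocol makes $O(dHM\log(2KH)\log(2M))$ exchanges in expectation. The deterministic variant makes $O(dHM\log(2KH)+HM^2)$.*

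**Proof.** The communication bounds are Proposition 3. For the regret, continue with the rescaled rewards. Let $\mathbb E_k$ condition on all coins and on the play up to the start of episode $k$. Let $b_{k,h}$ and $g_{k,h}$ be the functions of version $n(k)$ evaluated along that episode.

Suppose that $\iota_k=1$. By (1) and (6),
$$\overline Q_h\le r_h+P_h\overline V_{h+1}+4b_h,\qquad\underline Q_h\ge r_h+P_h\underline V_{h+1}-4b_h .$$
Since $\pi_k$ is greedy for $\overline Q$, unrolling these inequalities gives
$$(V_1^*-V_1^{\pi_k})(s_{k,1})\le4\,\mathbb E_k\sum_hb_{k,h},\qquad\mathbb E_k\sum_hg_{k,h}\le8H\,\mathbb E_k\sum_hb_{k,h}. \tag{8}$$
Moreover, $0\le P_hV_{h+1}^*(s,a)\le V_h^*(s)\le1$. Telescoping along the trajectory therefore yields
$$\mathbb E_k\sum_h\mathrm{Var}_hV_{h+1}^*\le\mathbb E_k\sum_h\big((V_h^*)^2-(P_hV^*_{h+1})^2\big)\le2\,\mathbb E_k\sum_h\big(V_h^*-P_hV_{h+1}^*\big)\le2. \tag{9}$$

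Let $B=\mathbb E\sum_{k,h}\iota_kb_{k,h}$ and $\Gamma=\mathbb E\sum_{k,h}\iota_k\sigma_{k,h}^2$. Lemma 6, (8) and (9) imply
$$\Gamma\le3K+16\kappa^2(H+M)B .$$
On the other hand, $b_{k,h}=\beta\sigma_{k,h}\sqrt{u_{k,h}}$. The Cauchy–Schwarz inequality and Proposition 1 give $B^2\le4\beta^2HD\,\Gamma$. Solving for $B$,
$$B\le\beta\sqrt{12HDK}+64\beta^2\kappa^2HD(H+M).$$
By (8) and Proposition 7, the expected regret in the original scale is at most $H(4B+1)$. It remains to substitute $\beta^2=\tilde O(d)$, $D=\tilde O(d)$ and $\kappa^2=\tilde O(d^9H^3)$. ∎

## 6. The Necessity of Randomization

Let $d\ge3$, $H\ge2$ and $q=d-2$. Our hard instances have initial states $x_1,\dots,x_q$, two absorbing states called *good* and *bad*, and actions $\pm1$. Given signs $z\in\{\pm1\}^q$ and $0<\delta\le1/2$, action $a$ leads from $x_p$ to the good state with probability $(1+a\delta z_p)/2$, and otherwise to the bad state. The good state pays $1$ at each stage $h\ge2$. Appendix C checks that this is a linear MDP of dimension $d$.

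A wrong first action costs $\delta(H-1)\ge\delta H/2$. Define the *outcome* of an episode to be $a$ if it reaches the good state, and $-a$ otherwise. From $x_p$, outcomes are independent signs with mean $\delta z_p$, whatever the actions. The Kullback–Leibler divergence between the two possible outcome laws is $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$.

The $\Omega(dM)$ bound below is due to Min et al. (2023). Appendix C gives a short proof for completeness.

**Proposition 8.** *Let $K\ge qM$. A protocol that makes at most $qM/8$ expected exchanges on every instance has expected regret at least $H\sqrt{qMK}/60$ on some instance.*

Deterministic protocols face a much stronger restriction.

**Theorem 2.** *Let $K\ge qM^2$ and $C\ge qM$. Suppose that a deterministic protocol makes at most $C$ expected exchanges for every linear MDP and environment. Then, for some linear MDP and environment,*
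$$\mathbb E\,\mathrm{Reg}_K\ge\frac{qHM}{256}\sqrt{\frac KC}.$$

**Proof.** Let $n=\lfloor K/(qM)\rfloor$ and $\delta=qM/(24\sqrt{CK})\le1/24$. Draw $z$ uniformly.

*The environment.* There are $q$ phases. In phase $p$, the agents take one turn each, and a turn consists of at most $n$ episodes starting from $x_p$. Any episodes left after the last phase start in the bad state.

Call an upcoming episode *exposed* if at least one of its two outcomes would make the agent contact the server. The environment can test this because the protocol is deterministic. A turn alternates between *quiet runs* and exposed episodes. A quiet run, which may be empty, ends when the next episode is exposed or when the turn has reached $n$ episodes.

Given the past, let $\nu_+$ and $\nu_-$ be the laws of the outcome string of a quiet run under the two values of $z_p$. After a run with string $y$, the environment keeps the agent with probability
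$$\min\{1,\nu_{-z_p}(y)/\nu_{z_p}(y)\}.$$
Otherwise it *drops* the agent, ending its turn.

*Few agents are dropped.* Let $X_p$ count the exposed episodes of phase $p$. Each of them causes an exchange with conditional probability at least $1/4$, so $\sum_p\mathbb EX_p\le4C$. The expected number of quiet runs is thus at most $4C+qM\le5C$, and their total length is at most $K$.

Conditionally on $z$ and the past, a run ends in a drop with probability $\mathrm{TV}(\nu_+,\nu_-)$. By the chain rule and Pinsker's inequality, this is at most $\delta\sqrt{3L/2}$, where $L$ is the conditional expected length of the run. By Cauchy–Schwarz,
$$\mathbb E[\text{number of drops}]\le\delta\sqrt{7.5\,CK}\le qM/8. \tag{10}$$

*The remaining agents learn little.* Record a quiet run by its string if the agent is kept, and by a symbol $\bot$ otherwise. The record equals $y$ with probability $\min\{\nu_+(y),\nu_-(y)\}$. Its law therefore does not depend on $z_p$.

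The *view* of phase $p$ consists of the full history before the phase, followed by these records and the outcomes of the exposed episodes. A dropped agent does not communicate its last run and does not return during the phase. Hence the view so far determines the state of the server and of every agent not dropped in this phase. In particular, it determines the next pair $\nu_\pm$.

The history before the phase is independent of $z_p$. By the chain rule, only exposed episodes contribute to the divergence between the laws $\mathbb P_+$ and $\mathbb P_-$ of the view given $z_p=\pm1$. Averaging the two directions of Pinsker's inequality gives
$$\tau_p:=\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\delta\sqrt{3\,\mathbb EX_p/2}.$$
Since $K\ge qM^2$, it follows that
$$\sum_p\tau_p\le\delta\sqrt{6qC}\le q/8. \tag{11}$$

*Conclusion.* Fix a phase $p$, an agent and a position $t\le n$. Let $E_\pm$ be the event that the agent is not dropped in this phase and plays $\pm1$ at position $t$. These events are determined by the view. A wrong action therefore occurs at this position with probability at least
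$$\tfrac12\big(\mathbb P_+(E_-)+\mathbb P_-(E_+)\big)\ge\tfrac12\big(\mathbb P(\text{not dropped})-\tau_p\big).$$
Summing and using (10) and (11), the expected number of wrong actions is at least $3nqM/8\ge3K/16$. Each costs at least $\delta H/2$. The claimed bound holds on average over $z$, and hence for some $z$. ∎

Take $K$ to be a polynomial in $d,H,M$ that is large enough for the first term of Theorem 1 to dominate. Suppose also that $M$ exceeds $dH$ by a sufficiently large polylogarithmic factor. Then regret $\tilde O(d\sqrt{H^3K})$ requires $\Omega(dM)$ exchanges in general, and $\tilde\Omega(M^2/H)$ exchanges without randomization.

For every fixed $H\ge2$, the communication complexity in this regime is therefore **$\tilde\Theta(dM)$ for randomized protocols and $\tilde\Theta(M^2)$ for deterministic ones**.

## 7. Discussion

### 7.1 Related Work

**Cooperative reinforcement learning.** Dubey and Pentland (2021) studied linear MDPs under synchronous participation. Min et al. (2023) introduced the asynchronous model and are the closest antecedent of this work. Hsu et al. (2024) analyzed randomized exploration with $\tilde O(dHM^2)$ communication. Liang et al. (2026) gave a federated method that shares only sufficient statistics, which is a stricter requirement than ours. These works have regret of order $d^{3/2}H^2\sqrt K$ in the total number of episodes.

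**Asynchronous bandits.** Li and Wang (2022), He et al. (2022) and Fan et al. (2023) obtained $\tilde O(dM^2)$ communication for linear bandits. He et al. (2022) pointed out that the server's sample does not fit a fixed filtration, and compared it with the full sample. Terms (a) and (b) of Proposition 5 follow that comparison. Term (c) is what allows long batches.

**Variance-aware value iteration.** Monotone upper and lower estimates, variance weights, and the decomposition around $V^*$ are taken from He et al. (2023); see also Agarwal et al. (2023). Refreshing upon determinant doubling goes back to Abbasi-Yadkori et al. (2011).

**Sampling and robustness.** The estimator (4) is a randomized multilevel estimator in the spirit of Giles (2008) and Rhee and Glynn (2015). Random reporting is used for distributed counting by Huang et al. (2012). Reserving fresh coins for each publication is the sketch-switching idea of Ben-Eliezer et al. (2020). The dropping rule in Theorem 2 is the classical maximal coupling.

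### 7.2 Scope of the Guarantees

The randomized guarantee requires that the environment not observe the audits, whereas the deterministic guarantee has no such requirement. We count exchanges and do not bound their size in bits.

The additive term in Theorem 1 has large exponents in $d$ and $H$, so the improvement in regret concerns large $K$. Its linear dependence on $M$ cannot be removed when $K\ge M$. In the instances of Section 6 with $\delta=1/2$, each agent's first episode costs at least $H/8$ on average.

## 8. Concluding Remarks

Asynchronous agents can attain the minimax regret of a linear MDP with a number of exchanges per agent that is only logarithmic in $M$. Ordering episodes by download restores the monotonicity on which the single-agent analysis depends, and private audits correct the resulting sample.

Two gaps remain. For randomized protocols, our upper bound exceeds the lower bound by a factor of $H$, up to logarithms. We also do not determine the optimal communication when $M$ is small compared with $dH$.

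## Appendix A. Proof of Lemma 4

Let $1/\lambda=c+\sqrt{v/\ell}$ and $F(y)=\cosh(\lambda\|y\|)$. The Hessian of $F$ has eigenvalues $\lambda^2\cosh(\lambda\|y\|)$ and $\lambda\sinh(\lambda\|y\|)/\|y\|$, so it is at most $\lambda^2F(y)I$. Also, $F(y+t\Delta_k)\le eF(y)$ for $t\in[0,1]$, because $\lambda c\le1$.

Let $v_k$ be the conditional second moment of $\|\Delta_k\|$. Taylor's formula at $T_kY_{k-1}$ gives
$$\mathbb E[F(Y_k)\mid\text{past}]\le F(T_kY_{k-1})\big(1+\tfrac e2\lambda^2v_k\big)\le F(Y_{k-1})e^{2\lambda^2v_k}.$$
Thus $F(Y_k)\exp(-2\lambda^2\sum_{k'\le k}v_{k'})$ is a non-negative supermartingale starting at $1$. By Ville's inequality, it stays below $e^\ell/2$ with probability at least $1-2e^{-\ell}$. Since $\cosh x\ge e^x/2$, on this event
$$\|Y_k\|\le2\lambda v+\ell/\lambda\le3\sqrt{v\ell}+c\ell\qquad\text{for all }k.\qquad∎$$

## Appendix B. Covering the Value Functions

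The argument follows Jin et al. (2020). There are at most $HD+1$ versions. By (1), each value function is a maximum over actions of a minimum, or of a maximum, of $HD+1$ functions of the form
$$\mathrm{clip}\big(\langle\phi,w\rangle\pm2\beta\sqrt{\phi^\top G\phi}\big),\qquad0\preceq G\preceq I,$$
with repetitions allowed. The sign is $+$ for the minimum and $-$ for the maximum.

We have $\|w\|\le4KHM$, because $A_h\succeq I$, $\omega\le2M$, $\sigma^{-2}\le H$, and the regression targets are at most $2$. Moving each $w$ by at most $\varepsilon/2$, and each $G$ by at most $(\varepsilon/4\beta)^2$ in Frobenius norm, changes the function by at most $\varepsilon$. The volumetric covering bound therefore gives a set $\mathcal N$ with
$$\log|\mathcal N|\le\log2+(HD+1)\Big[d\log\Big(1+\frac{16KHM}\varepsilon\Big)+d^2\log\Big(1+\frac{32\beta^2\sqrt d}{\varepsilon^2}\Big)\Big]=\tilde O(d^3H).$$
This bound does not involve $\kappa$, so the tuning in Section 5.1 is not circular.

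## Appendix C. Complements to the Lower Bounds

**Linearity of the instances.** Let $\mathbf e_{\rm g},\mathbf e_{\rm b},\mathbf e_1,\dots,\mathbf e_q$ be an orthonormal basis. Give the good and bad states the features $\mathbf e_{\rm g}$ and $\mathbf e_{\rm b}$, and set
$$\phi(x_p,a)=\tfrac12(\mathbf e_{\rm g}+\mathbf e_{\rm b}+a\,\mathbf e_p),$$
$$\mu_h(f)=f(\text{good})\,\mathbf e_{\rm g}+f(\text{bad})\,\mathbf e_{\rm b}+\delta\big(f(\text{good})-f(\text{bad})\big)\sum_pz_p\mathbf e_p .$$
These give the stated transitions. We have $\|\phi\|\le1$, and $\|\mu_h(f)\|^2\le2+4q\delta^2\le d$ whenever $\|f\|_\infty\le1$. For the rewards, take $\theta_1=0$ and $\theta_h=\mathbf e_{\rm g}$ for $h\ge2$.

**Proof of Proposition 8.** Let $n=\lfloor K/(qM)\rfloor$ and $\delta=1/(5\sqrt n)$, and draw $z$ uniformly. Use the phases of Theorem 2, but give every agent all $n$ episodes of its turn.

Consider the actions that an agent would take in phase $p$ if it made no exchange during its turn. They depend on at most $n$ outcomes and on information independent of $z_p$. By Pinsker's inequality, each is wrong with probability at least $\frac12(1-\delta\sqrt{3n/2})\ge3/8$.

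The actual actions differ from these only if the agent makes an exchange during the turn. The expected number of wrong actions is therefore at least $n(3qM/8-qM/8)=nqM/4$. Averaged over $z$, the regret is at least $HqM\sqrt n/40\ge H\sqrt{qMK}/60$. ∎
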